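# A Short Correctness Proof for an Interactive Learner of Functional Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correctness of FILP, the learning system of Bergadano and Gunetti, is given a simpler proof. Once its queries have ended, FILP succeeds whenever some allowed program fits the completed examples. Any program it returns is consistent with these examples, and derives all of them if it terminates on them. The original proof rests on two lemmas about derivability, each obtained by infinite descent. The present one uses a single observation about one ground clause. When recursion is well founded, both termination assumptions can be dropped.

## 1 Introduction

An extensional learner, such as FOIL [Quinlan, 1990], tests a clause by looking up the atoms of its body among the examples. Clauses can then be learned separately, but missing examples may cause the assembled program to behave differently from what the tests predicted. FILP [Bergadano and Gunetti, 1993a] therefore begins by asking the user for the examples its tests could need, much as the eager strategy of [Shapiro, 1983] does.

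The main result on FILP has three parts, all relative to the examples available when the queries end:

1. A returned program that terminates on the examples is complete.
2. FILP succeeds if a complete and consistent allowed program exists.
3. A returned program is consistent.

These are Theorems 1–3, both in the original paper and below.

The original proof first shows that extensional coverage implies derivability, and that derivability implies coverage. Each direction builds an infinite chain of deductions. Here the ground atoms are instead divided into positive, negative and unknown ones. After the queries, *a clause body that has no negative atom is entirely positive*, provided the head is known. This observation involves no program and no derivation. It gives part 2 without induction, and it is the whole inductive step for part 3.

Several ingredients are borrowed. Looking at the first offending literal is already a step in the proof of Bergadano and Gunetti. Three truth values were used in inductive logic programming by [Bell and Weber, 1993]. Proving correctness by exhibiting a model is the method of [Clark, 1979]. Placing a program between required and permitted atoms is the approximate specification of [Drabent, 2016], the closest work in method. Theorem 1 is an instance of the principle that coverage and termination give completeness [Deransart and Małuszyński, 1993; Drabent, 2016], and is proved here directly. In functional program synthesis, completed examples correspond to the trace-complete examples used by Escher [Albarghouthi *et al.*, 1993], and permitting every non-negative atom resembles angelic execution [Miltner *et al.*, 2022].

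The contribution is the shorter route to the theorem. It is compared with the proof in [Bergadano and Gunetti, 1993a], the simplest earlier one known to me. I have not examined the full texts of the related accounts [Bergadano and Gunetti, 1993b; 1995].

## 2 The Learning Procedure

This section restates FILP in terms of ground clauses and proves the three theorems.

### 2.1 Functional modes

Predicates are either *inductive* (to be learned) or *background*. The background predicates are defined by a definite program K that mentions no inductive predicate. A built-in counts as a set of ground facts.

Every predicate has input and output arguments, and its inputs admit at most one intended output. In Q(a,b), the tuple a is the input and b is the output. For each inductive predicate the user has a total function in mind. The finitely many initial examples, and all answers to queries, are ground atoms that agree with these functions.

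The hypothesis space is a finite set of *legal* definite clauses with inductive heads. In a legal clause, each input variable of a body atom occurs in an earlier body atom or in the input of the head. Each output variable of the head occurs in the body. A *program* P is a set of legal clauses.

An *instance* of a clause always means a ground instance. The notation P ⊢ A says that the ground atom A is derivable by finitely many applications of instances of clauses in P ∪ K. For background atoms this depends on K alone.

Relative to the current examples, a ground atom is

- *positive* if it is an example, or a background atom derivable from K;
- *negative* if it is Q(a,c) for some example Q(a,b) with c ≠ b, or a background atom not derivable from K;
- *unknown* otherwise.

These classes are disjoint. Positive and negative atoms are called *known*. Thus an unknown atom is an inductive atom whose predicate has no example with that input.

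### 2.2 The extensional top-down method

**Definition 1:** A clause *covers* a ground atom A if it has an instance with head A whose body atoms are all positive. A clause *passes* if it covers no negative atom.

This is the extensional coverage and the consistency test of FILP. The instance simply records the intermediate values of the extensional computation.

The method repeats the following step until every example is covered:

> Search for a legal clause that passes and covers an example not yet covered. Add it to the program, or report failure if there is none.

Covered examples remain examples for the purposes of Definition 1.

The search builds bodies from left to right, with backtracking. It prunes a partial body only if no instance makes that body positive while having an uncovered example as head. No prefix of a suitable clause is pruned, and the space is finite. Hence the search always ends, and finds a suitable clause if one exists. Each successful step covers a new example, so the method halts, and:

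> (S) If every example is covered by some legal clause that passes, the method succeeds.

### 2.3 What extensionality justifies by itself

**Definition 2:** A program is *complete* if it derives every positive atom, and *consistent* if it derives no negative atom.

Both conditions hold automatically for background atoms. So they say, as in the original paper, that the program derives every example and derives no other output on the input of an example.

A program P *terminates on the examples* if, for each example Q(a,b), the goal Q(a,Y) has no infinite SLD-derivation from P ∪ K under Prolog's leftmost selection rule.

**Theorem 1:** If the method returns P, and P terminates on the examples, then P is complete.

**Proof**

Every positive atom is the head of an instance of a clause of P ∪ K with a positive body. For examples this holds because the method succeeded. For background atoms, take the last step of a derivation from K.

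Start with an example Q(a,b) as the goal, and keep replacing the leftmost atom by such a body. All atoms remain positive, so the process can stop only at the empty goal.

The same clauses give an SLD-derivation from Q(a,Y) whose goals have these ground goals as instances. This is the usual lifting: at each step the substitutions grounding the goal and the renamed clause form a unifier, which factors through the most general one. That derivation is finite by assumption. So the empty goal is reached, and P ⊢ Q(a,b). ∎

### 2.4 Learning from completed examples

FILP runs the following *completion* before it applies the method:

> While some legal clause has an instance A :- L₁, …, Lₙ in which A is known, L₁, …, Lᵢ₋₁ are positive and Lᵢ is unknown, ask the user for the output of Lᵢ's predicate on Lᵢ's input, and add the answer to the examples.

This is the original query procedure in ground form. The head A is known exactly when it has the predicate and input of an example. Extensional evaluation from that input finds the values that make L₁, …, Lᵢ₋₁ positive. By the modes, these values determine the input of Lᵢ, which is queried if it has no example yet.

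In the rest of this subsection, completion is assumed to have ended, and all notions refer to the completed examples.

**Lemma 1:** If an instance of a legal clause has a known head and no negative body atom, then all its body atoms are positive.

**Proof**

Otherwise the leftmost body atom that is not positive would be unknown, and completion would not have ended. ∎

**Theorem 2:** If some program is complete and consistent, then FILP succeeds.

**Proof**

Let P be such a program.

Every clause of P passes. Indeed, an atom that it covers follows from positive atoms, which P derives by completeness. So P derives that atom too, and by consistency it is not negative.

Every example is covered by a clause of P. Indeed, the example is derivable, so it is the head of an instance of a clause of P whose body atoms are derivable. By consistency none of these is negative, and by Lemma 1 they are all positive.

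Now apply (S). ∎

**Theorem 3:** Any program P returned by FILP is consistent.

**Proof**

Consider an instance of a clause of P with no negative body atom. If its head were negative, Lemma 1 would make its body positive, and the clause would not pass. So the clauses of P lead from non-negative atoms only to non-negative atoms. Since K contributes only positive atoms, no derivation reaches a negative one. ∎

## 3 Results

The three theorems are now proved. This section discharges their termination assumptions, checks that the original statements have not been weakened, and compares the proofs.

To obtain termination, Bergadano and Gunetti require a recursive call to replace one input of the head by a value that an earlier literal certifies to be smaller. They state the resulting termination claims without proof. The property needed can be put as follows, in the style of [Apt and Pedreschi, 1993]. The *call* of Q(a,b) is the pair (Q,a). An atom is *true* if it is derivable from K or agrees with the user's functions, so positive atoms are true.

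> (R) There is a well-founded order on calls such that, in each instance A :- L₁, …, Lₙ of a legal clause, an inductive Lᵢ preceded only by true atoms has a smaller call than A.

Their requirement gives (R) when each input position has a fixed well-founded order and all recursion has the prescribed form, so that there is no cycle through distinct predicates. Order calls first by the dependency of predicates, and then componentwise by input. Condition (R) also allows well-founded mutual recursion.

**Corollary 1:** Under (R), FILP always halts. It succeeds exactly when some program is complete and consistent for the completed examples, and then it returns such a program.

**Proof**

Attach each queried call to the call of the head that prompted the query. This gives a forest whose roots are the calls of the initial examples. By the modes and functionality, a call has at most one child for each body position of each legal clause. By (R), no branch is infinite. A finitely branching forest with finitely many roots and no infinite branch is finite (König's lemma). So completion ends, and FILP halts.

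Suppose that P is returned. Each example follows by a clause of P from derivable background atoms and from examples which, by (R), have smaller calls. By well-founded induction, P is complete. Theorems 2 and 3 give the rest. ∎

**The assumptions.** The original Theorem 1 inherits its termination assumption from the lemma on which it rests. Some such assumption is necessary. Let the legal clauses be

p(X,Y) :- q(X,Y).  q(X,Y) :- p(X,Y).

With examples p(0,0) and q(0,0), FILP asks nothing and returns both clauses, which derive neither example.

The original proof of Theorem 2 also takes completeness and consistency relative to the completed examples, and this too is necessary. Let p and q be inductive, let *assign* be the identity, and let the legal clauses be

p(X,Y) :- assign(X,Y).  p(X,Y) :- q(X,Y).

The first clause fits the initial example p(0,0). Completion, however, adds an example of q that no legal clause covers.

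**The two proofs.** Table 1 shows what each argument uses.

| | Original proof | Present proof |
|---|---|---|
| Lemmas | two about derivability, each by infinite descent | one about a single instance, without induction |
| Theorem 1 | first descent | one rewriting process that cannot fail |
| Theorem 2 | both descents, the first of which assumes a terminating program | Lemma 1, with no induction and no assumption that the program terminates |
| Theorem 3 | second descent | Lemma 1 preserves "not negative" along a derivation |

Table 1.

The second descent is also the delicate part of the original argument. The lemma it proves asserts that, for any program in the hypothesis space, the clause at the root of a derivation of an example covers that example. As printed, this needs a further consistency assumption. Take the completed examples p(0,0) and q(0,1), and the program

p(X,Y) :- q(X,Y).  q(X,Y) :- assign(X,Y).

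It derives p(0,0), which neither clause covers. The lemma is later applied to a wrong output, although it is stated only for examples. Neither issue arises with Lemma 1, which concerns no program and allows any known head.

## 4 Conclusion

The queries of FILP ensure that, for a known head, a clause body has the same truth value whether unknown atoms are read as false or as true. The extensional tests use the first reading, and consistency is measured against the second. Their agreement yields both the success of the search and the consistency of its result. Completeness needs only coverage together with termination or well-founded recursion.

## References

[Albarghouthi *et al.*, 1993] is to be read as the following 2013 paper: A. Albarghouthi, S. Gulwani, and Z. Kincaid. Recursive Program Synthesis. In *Proc. Int. Conf. on Computer Aided Verification*, 2013.

[Apt and Pedreschi, 1993] K. R. Apt and D. Pedreschi. Reasoning about Termination of Pure Prolog Programs. *Information and Computation*, 106(1):109–157, 1993.

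[Bell and Weber, 1993] S. Bell and S. Weber. *A Three-Valued Logic for Inductive Logic Programming*. LS-8 Report 4, University of Dortmund, 1993.

[Bergadano and Gunetti, 1993a] F. Bergadano and D. Gunetti. An Interactive System to Learn Functional Logic Programs. In *Proc. Int. Joint Conf. on Artificial Intelligence*, pages 1044–1049, 1993.

[Bergadano and Gunetti, 1993b] F. Bergadano and D. Gunetti. Functional Inductive Logic Programming with Queries to the User. In *Proc. European Conf. on Machine Learning*, 1993.

[Bergadano and Gunetti, 1995] F. Bergadano and D. Gunetti. *Inductive Logic Programming: From Machine Learning to Software Engineering*. MIT Press, 1995.

[Clark, 1979] K. L. Clark. *Predicate Logic as a Computational Formalism*. Report 79/59, Imperial College, London, 1979.

[Deransart and Małuszyński, 1993] P. Deransart and J. Małuszyński. *A Grammatical View of Logic Programming*. MIT Press, 1993.

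[Drabent, 2016] W. Drabent. Correctness and Completeness of Logic Programs. *ACM Trans. on Computational Logic*, 17(3), 2016. arXiv:1412.8739.

[Miltner *et al.*, 2022] A. Miltner, A. Trejo Nuñez, A. Brendel, S. Chaudhuri, and I. Dillig. Bottom-Up Synthesis of Recursive Functional Programs using Angelic Execution. *Proc. ACM Program. Lang.*, 6(POPL), Article 21, 2022.

[Quinlan, 1990] J. R. Quinlan. Learning Logical Definitions from Relations. *Machine Learning*, 5(3):239–266, 1990.

[Shapiro, 1983] E. Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.
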